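# Sharp Lower Bounds for Hermite Learning with Gradient Data: The Cost of Returning a Function

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper treats Hermite learning on a cube, with bounded outputs and an arbitrary unknown input distribution. Under the smoothness, covering number and approximation assumptions of Sheng, Wang and Xiang, the best worst-case rate of an algorithm that returns a function is determined up to logarithmic factors. Below an explicit threshold for the approximation exponent $\beta$, this rate is polynomially slower than the rate available to algorithms that may return any vector field. For the Gaussian kernel in dimension at least two and $0<\beta<1$, the optimal squared error from $m$ samples is $m^{-3\beta/(1+2\beta)}$ for functions, while vector fields attain $m^{-1}$, both up to logarithmic factors.

**Keywords** Hermite learning, Gradient data, Minimax lower bound, Multi-task learning, Reproducing kernel Hilbert space

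**2020 MR Subject Classification** 41A25, 46E22, 62G08, 68Q32

## 1 Introduction

Hermite learning recovers a function from random samples of its values and gradients (see [1–3]). We ask how far the error bound of Sheng, Wang and Xiang [3] can be improved by any algorithm that performs this task.

Let $X=[0,1]^d$ and $Y=[-1,1]^{d+1}$. For $f\in C^1(X)$ write $Jf=(f,\nabla f)$. A sample $z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from an unknown distribution $\rho$ on $X\times Y$ with marginal $\rho_X$. Put $\vec f_\rho(x)=\mathbb E[y\,|\,x]$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X;\mathbb R^{d+1})$.

Let $K$ be a Mercer kernel and $(\mathcal H_K,\|\cdot\|_K)$ its reproducing kernel Hilbert space on $X$. We write $K\in C^{k,k}$ if $K$ is a kernel on a neighbourhood of $X$ with continuous derivatives $\partial_x^a\partial_{x'}^bK$ for $|a|,|b|\le k$. Then $x\mapsto K(x,\cdot)$ is a $C^k$ map into $\mathcal H_K$, and $\|f\|_{C^k(X)}\le C\|f\|_K$ (see [1]). The scheme studied in [1–3] is

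$$f_{z,\lambda}=\arg\min_{f\in\mathcal H_K}\ \frac1m\sum_{i=1}^m|Jf(x_i)-y_i|^2+\lambda\|f\|_K^2 .\tag{1.1}$$

Its approximation error is

$$D(\rho,\lambda)=\inf_{h\in\mathcal H_K}\big\{\|Jh-\vec f_\rho\|_\rho^2+\lambda\|h\|_K^2\big\}.$$

Denote by $\mathcal P_\beta$ the set of all $\rho$ with $D(\rho,\lambda)\le\lambda^\beta$ for every $\lambda>0$. Only $0<\beta\le1$ is of interest: concavity gives $D(\rho,\lambda)\ge\lambda D(\rho,1)$ for $\lambda\le1$, so $\beta>1$ forces $\vec f_\rho=0$.

Capacity is measured in [3] by the covering numbers of the unit ball $\mathcal B_1$ of $\mathcal H_K$ in the norm of $C(X)$:

$$\log\mathcal N(\mathcal B_1,\eta)\le c_s\eta^{-s},\qquad\eta>0.\tag{1.2}$$

For $K\in C^{2,2}$ and $\rho\in\mathcal P_\beta$, balancing the terms of [3, Theorem 1.1] gives a squared error with rate exponent $\frac{\beta(4+s)}{(4+\beta)(2+s)}$. Upper bounds by integral operators appear in [2] and, for targets in $\mathcal H_K$, in [4]. Optimal rates with derivative data are known for regular designs (see [5–6]).

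More is known when only values are observed. If the effective dimension is of order $\lambda^{-p}$, the optimal exponent is $\beta/(\beta+p)$ (see [7]). Under closely related assumptions, ridge regression attains $\min\{\beta,\beta/(\beta+p)\}$ (see [8]). Jun, Cutkosky and Orabona [9] closed the gap by truncating the predictions of a randomized ridge estimator.

A main idea of [3] is to regard (1.1) as multi-task regression with $d+1$ outputs. This suggests truncating the vector $Jf_{z,\lambda}$. The truncated vector, however, need not be of the form $Jg$, so it does not solve the original problem. The same distinction separates conservative from direct force models in molecular simulation (see [10]). We show that it changes the optimal exponent, and we find the new exponent.

By a *learner* we mean any measurable, possibly randomized, rule that maps a sample $z$ to a function $g_z\in C^1(X)$. It may know $K$ and $\beta$, and $g_z$ need not belong to $\mathcal H_K$.

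One learner plays a special role. Let $\Phi_x:\mathbb R^{d+1}\to\mathcal H_K$ be the adjoint of $f\mapsto Jf(x)$, and define the leverage function

$$\ell_z(x)=\operatorname{tr}\Big[\Phi_x^*\Big(m\lambda I+\sum_{i=1}^m\Phi_{x_i}\Phi_{x_i}^*\Big)^{-1}\Phi_x\Big].$$

Fix $\varphi\in C^1(\mathbb R)$ with $\varphi(t)=t$ on $[-2,2]$, $|\varphi|\le3$ and $0\le\varphi'\le1$. Fix $\chi\in C^1(\mathbb R;[0,1])$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set

$$g_{z,\lambda}(x)=\chi(\ell_z(x))\,\varphi(f_{z,\lambda}(x)).\tag{1.3}$$

Throughout, $c$ and $C$ are positive constants independent of $m$, $\lambda$, $\rho$ and the learner.

**Theorem 1.1** *Let $d\ge1$, $s>0$, $0<\beta\le1$, and*

$$p=\min\Big\{\frac{2s}{2+s},\frac d{d+2}\Big\},\qquad 
\alpha=\min\Big\{\frac{\beta}{\beta+p},\ \frac{(2-p)\beta}{1+(1-p)\beta}\Big\}.\tag{1.4}$$

(i) *There is a kernel $K\in C^{2,2}$ satisfying* (1.2) *with the following property. For all large $m$ and every learner, there is $\rho\in\mathcal P_\beta$ such that, with probability at least $1/8$,*

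$$\|Jg_z-\vec f_\rho\|_\rho^2\ge c\,m^{-\alpha}(\log m)^{-C}.\tag{1.5}$$

*If $\beta<(1-p)^2$, then $\rho$ can be chosen so that $y=Jf(x)$ almost surely for some $f\in\mathcal H_K$.*

(ii) *For every $K\in C^{2,2}$ satisfying* (1.2)*, the learner* (1.3) *with $\lambda=m^{-\alpha/\beta}$ satisfies*

$$\sup_{\rho\in\mathcal P_\beta}\mathbb E\|Jg_{z,\lambda}-\vec f_\rho\|_\rho^2\le Cm^{-\alpha}.\tag{1.6}$$

The kernel in (i) is built for the purpose, but a similar obstruction occurs for standard kernels. To state it, define the largest effective dimension over probability measures $\nu$ on $X$:

$$\Gamma(\lambda)=\sup_\nu\operatorname{tr}\big[T_\nu(T_\nu+\lambda I)^{-1}\big],\qquad T_\nu=\int_X\Phi_x\Phi_x^*\,d\nu(x).$$

Call a linear space $V\subset C^4(X)$ *rich at* an interior point $a$ if every polynomial of degree at most four is the fourth-order Taylor polynomial at $a$ of a member of $V$.

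**Theorem 1.2** *Let $d\ge2$, $0<\beta<1$ and $\gamma=\frac{3\beta}{1+2\beta}$. Let $K\in C^{4,4}$, and suppose that $\mathcal H_K$ is rich at some point.*

(i) *For all large $m$ and every learner, there is $\rho\in\mathcal P_\beta$ such that, with probability at least $1/8$,*

$$\|Jg_z-\vec f_\rho\|_\rho^2\ge c\,m^{-\gamma}.\tag{1.7}$$

(ii) *Some learner satisfies*

$$\sup_{\rho\in\mathcal P_\beta}\mathbb E\|Jg_z-\vec f_\rho\|_\rho^2\le C\big(1+\Gamma(m^{-\gamma/\beta})\big)^{4/3}m^{-\gamma}.\tag{1.8}$$

(iii) *A Gaussian kernel of any fixed width meets the hypotheses, and has $\Gamma(\lambda)\le C\log^d(2/\lambda)$ for $\lambda\le1$. For this kernel and every learner, there is a single $\rho\in\mathcal P_\beta$ such that, for infinitely many $m$, with probability at least $1/10$,*

$$\|Jg_z-\vec f_\rho\|_\rho^2\ge m^{-\gamma}/\log m.\tag{1.9}$$

Several comments are in order.

(1) Let $\pi$ be the nearest-point projection onto $Y$. In line with [9], the truncated vector field satisfies

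$$\mathbb E\|\pi(Jf_{z,\lambda})-\vec f_\rho\|_\rho^2\le C\big(D(\rho,\lambda)+\Gamma(\lambda)/m\big).\tag{1.10}$$

This gives the rate $m^{-\beta/(\beta+p)}$ in the setting of Theorem 1.1, and $(\log m)^d/m$ for the Gaussian kernel. Thus the first exponent in (1.4) is the familiar one. The second is the new one, and it is strictly smaller exactly when $\beta<(1-p)^2$.

(2) As $s\to0$, the exponent obtained from [3] tends to $2\beta/(4+\beta)$, while $\alpha\to2\beta/(1+\beta)$. For example, at $\beta=\frac12$ the exponent $\frac29$ can be raised to $\frac23$, and no further, under the same assumptions. Vector fields reach exponent $1$ in this limit.

(3) The gap is caused by ignorance of $\rho_X$. The closure of $J(\mathcal H_K)$ in $L^2(\rho_X;\mathbb R^{d+1})$ contains $\vec f_\rho$ when $\rho\in\mathcal P_\beta$. A learner who knew $\rho_X$ could project the field in (1.10) onto this subspace, approximate the projection by some $Jg$, and keep the rate.

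(4) The closest lower bound we know is that of Shamir [11]. It also exploits inputs too rare to be sampled, but it applies only to algorithms that return a linear predictor. Our learners may return any $C^1$ function. The obstruction is that a function must climb between two nearby points with different values, and the learner cannot tell which part of the way carries unseen mass. Our upper bounds use leverage shrinkage and leave-one-out arguments, which go back to [12–13]. Lemma 2.7 is a Lipschitz truncation in the spirit of [14], built on a path version of McShane's formula [15].

(5) The marginals in our lower bounds are singular, as [3] permits. We claim no gap for marginals with densities bounded above and below. The upper bounds hold in expectation, hence at every fixed confidence $1-\delta$, but we do not prove logarithmic dependence on $1/\delta$.

## 2 Proofs

We begin with two lemmas on the scheme (1.1).

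**Lemma 2.1** *If $K\in C^{2,2}$ satisfies* (1.2)*, then $\Gamma(\lambda)\le C\lambda^{-p}$ for all $\lambda>0$.*

**Proof** Let $J_\nu$ be $J$ regarded as an operator from $\mathcal H_K$ to $L^2(\nu;\mathbb R^{d+1})$, so that $T_\nu=J_\nu^*J_\nu$. Write $\sigma_n$ for the $n$-th singular value. If a linear map $S$ between these spaces satisfies $|Sf(x)|\le\eta\|f\|_K$ for all $x$, then its Hilbert–Schmidt norm is at most $\sqrt{d+1}\,\eta$. Hence

$$\sigma_n(S)\le C\eta n^{-1/2}.\tag{2.1}$$

Divide $X$ into $\lfloor n^{1/d}\rfloor^d$ equal cubes, and replace $Jf$ on each cube by its value at the centre. This operator has rank at most $(d+1)n$ and uniform error at most $Cn^{-1/d}\|f\|_K$. By (2.1),

$$\sigma_{(d+2)n}(J_\nu)\le Cn^{-1/d-1/2}.$$

Suppose next that $s<2$. For any probability measure $\nu'$, let $\sigma_n'$ be the singular values of the inclusion $\mathcal H_K\to L^2(\nu')$. If $\sigma_n'>0$, the image of $\mathcal B_1$ contains an $n$-dimensional ball of radius $\sigma_n'$. Covering it requires at least $2^n$ balls of half that radius. Thus (1.2) gives $\sigma_n'\le Cn^{-1/s}$, uniformly in $\nu'$.

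For $0<h\le\frac12$ put $\tau_j(x)=x\pm he_j$, with the plus sign when the $j$-th coordinate of $x$ is at most $\frac12$. Uniformly on $X$,

$$\partial_jf=\pm(f\circ\tau_j-f)/h+O(h\|f\|_K).$$

Apply the bound on $\sigma_n'$ to $\nu$ and to its images under the $\tau_j$, and apply (2.1) to the remainder. Ky Fan's inequality gives

$$\sigma_{(2d+2)n}(J_\nu)\le C\big(n^{-1/s}/h+hn^{-1/2}\big).$$

For $h=\frac12n^{1/4-1/(2s)}$, the right side is at most $Cn^{-1/4-1/(2s)}$.

Together the two estimates show that $\sigma_n(J_\nu)^2\le Cn^{-1/p}$ for every $s>0$. Since $p<1$, we obtain $\Gamma(\lambda)\le\sum_n\min\{1,Cn^{-1/p}/\lambda\}\le C\lambda^{-p}$. ∎

**Lemma 2.2** *Let $K\in C^{2,2}$, let $x\sim\rho_X$ be independent of $z$, and put $r=D(\rho,\lambda)+\Gamma(\lambda)/m$. Then*

$$\mathbb E\big[|Jf_{z,\lambda}(x)-\vec f_\rho(x)|^2\,\mathbf 1_{\ell_z(x)\le2}\big]\le Cr,\tag{2.2}$$

$$\mathbb P\{\ell_z(x)>1\}\le\frac{4\Gamma(\lambda)}m,\qquad
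\mathbb E\big[\|f_{z,\lambda}\|_K^2\,\mathbf 1_{\ell_z(x)>1}\big]\le C\,\frac{\Gamma(\lambda)}m\,\frac r\lambda.\tag{2.3}$$

*If $K$ also satisfies* (1.2)*, then*

$$\mathbb P\{\ell_z(x)>1\}\le Cm^{-1}(m\lambda)^{-p/(1-p)}.\tag{2.4}$$

**Proof** Draw $m+1$ samples. Put $\mu=m\lambda$, $\Phi_i=\Phi_{x_i}$, $v_i=\vec f_\rho(x_i)$, and

$$A=\mu I+\sum_{j=1}^{m+1}\Phi_j\Phi_j^*,\qquad A_i=A-\Phi_i\Phi_i^*,\qquad\Lambda_i=\Phi_i^*A_i^{-1}\Phi_i,\qquad\ell_i=\operatorname{tr}\Lambda_i.$$

Let $f_i$ solve (1.1) with the $i$-th sample left out. Each triple $(f_i,\ell_i,x_i)$ has the law of $(f_{z,\lambda},\ell_z(x),x)$. The resolvent identity gives

$$\Phi_i^*A_i^{-1}=(I+\Lambda_i)\Phi_i^*A^{-1}.\tag{2.5}$$

Hence $\operatorname{tr}(\Phi_i^*A^{-1}\Phi_i)\ge\ell_i/(1+\ell_i)$. For a nonempty index set $S$ we have $A\succeq\mu I+\sum_{j\in S}\Phi_j\Phi_j^*$, and therefore

$$\sum_{i\in S}\frac{\ell_i}{1+\ell_i}\le\Gamma\Big(\frac\mu{|S|}\Big)\le\Gamma\Big(\frac\lambda2\Big)\le2\Gamma(\lambda).\tag{2.6}$$

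Take $S=\{i:\ell_i>1\}$. Then $|S|\le4\Gamma(\lambda)$. Under (1.2), the first inequality in (2.6) and Lemma 2.1 also give $|S|\le C(|S|/\mu)^p$, that is, $|S|\le C\mu^{-p/(1-p)}$. Since $\mathbb P\{\ell_z(x)>1\}=\mathbb E|S|/(m+1)$, both probability bounds follow.

Next write $f_i=u_i+\xi_i$, where

$$u_i=A_i^{-1}\sum_{j\ne i}\Phi_jv_j,\qquad\xi_i=A_i^{-1}\sum_{j\ne i}\Phi_j(y_j-v_j).$$

The function $u=A^{-1}\sum_j\Phi_jv_j$ attains

$$W=\min_{h\in\mathcal H_K}\Big\{\sum_{j=1}^{m+1}|Jh(x_j)-v_j|^2+\mu\|h\|_K^2\Big\},$$

and $\mathbb EW\le(m+1)D(\rho,\lambda)$. The function $u_i$ minimizes the same expression with the $i$-th term removed, so $\mu\|u_i\|_K^2\le W$. By (2.5),

$$Ju_i(x_i)-v_i=(I+\Lambda_i)\big(Ju(x_i)-v_i\big).$$

Let $\mathbb E'$ denote expectation given the inputs. Conditionally on the inputs, $\xi_i$ is centred, with covariance at most $(d+1)A_i^{-1}(A_i-\mu I)A_i^{-1}$. Thus

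$$\mathbb E'|J\xi_i(x_i)|^2\le(d+1)\ell_i,\qquad\mu\,\mathbb E'\|\xi_i\|_K^2\le(d+1)\Gamma(\lambda).$$

Using (2.6) again, we get

$$\sum_{i:\,\ell_i\le2}\mathbb E'|Jf_i(x_i)-v_i|^2\le9W+6(d+1)\Gamma(\lambda),$$

$$\sum_{i:\,\ell_i>1}\mathbb E'\|f_i\|_K^2\le\frac{4\Gamma(\lambda)}\mu\big(W+(d+1)\Gamma(\lambda)\big).$$

Take expectations and divide by $m+1$. ∎

The lower bounds use the following configuration. A *bridge of size* $\varepsilon\le1/32$ consists of two segments $I_0=[a_0,a_1]$ and $I_1=[a_1,a_2]$ in $X$, each of positive length at most $\varepsilon$, and two functions $f_0,f_1\in\mathcal H_K$ such that

- $Jf_0=Jf_1$ at $a_0$ and at $a_2$;
- $f_0(a_2)-f_0(a_0)\ge1/4$;
- $|Jf_i|\le1$ on $I_i\cup\{a_0,a_2\}$ for $i=0,1$.

With $U_i$ the uniform probability measure on $I_i$, put

$$\nu_i=\frac{1-\varepsilon^2}2(\delta_{a_0}+\delta_{a_2})+\varepsilon^2U_i.$$

Let $\tilde\nu_i$ be the law of $(x,Jf_i(x))$ for $x\sim\nu_i$. The total variation distance between $\tilde\nu_0$ and $\tilde\nu_1$ is at most $\varepsilon^2$. Nevertheless, no function fits both.

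**Lemma 2.3** *For every bridge and every $g\in C^1(X)$,*

$$\max_{i=0,1}\int|Jg-Jf_i|^2\,d\nu_i\ge2^{-10}.$$

**Proof** If $|g-f_0|\ge1/16$ at $a_0$ or at $a_2$, both integrals are at least $\frac13\cdot2^{-8}$. Otherwise $g(a_2)-g(a_0)\ge1/8$, so $g$ increases by at least $1/16$ between the ends of some $I_i$. Along that segment $f_i$ changes by at most $\varepsilon\le1/32$. Hence $\varepsilon\int|\nabla g-\nabla f_i|\,dU_i\ge1/32$, and Cauchy's inequality finishes the proof. ∎

We use Assouad's argument (see [16]) in the following form.

**Lemma 2.4** *Let $\rho_\omega$, $\omega\in\{0,1\}^N$, be distributions on $X\times Y$. Suppose that $\rho_\omega^m$ and $\rho_{\omega'}^m$ are within total variation distance $1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate. Suppose also that each $g\in C^1(X)$ measurably determines $\hat\omega\in\{0,1\}^N$ such that*

$$\|Jg-\vec f_{\rho_\omega}\|_{\rho_\omega}^2\ge\frac\Delta N\,\#\{k:\hat\omega_k\ne\omega_k\}\quad\text{for all }\omega.$$

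*Then every learner has, for some $\omega$, squared error at least $\Delta/8$ with probability at least $1/8$.*

**Proof** Choose $\omega$ uniformly. Each coordinate of $\hat\omega$ is wrong with probability at least $1/4$. The fraction $F$ of wrong coordinates therefore satisfies $1/4\le\mathbb EF\le1/8+\mathbb P\{F\ge1/8\}$. ∎

To verify membership in $\mathcal P_\beta$, suppose that $\vec f_\rho=Jf$ with $\|Jf\|_\rho^2\le t$ and $\|f\|_K\le R$. Taking $h=0$ and $h=f$ in the definition of $D$ gives

$$D(\rho,\lambda)\le\min\{t,\lambda R^2\}\le t^{1-\beta}R^{2\beta}\lambda^\beta.\tag{2.7}$$

We next construct the kernel for Theorem 1.1. Put

$$q=\frac{2p}{1-p}\le d,\qquad s_0=\frac{2q}{q+4}=\min\Big\{s,\frac{2d}{d+4}\Big\}.$$

Let $a_0,a_1,a_2$ have first coordinates $\frac14,\frac12,\frac34$ and all other coordinates $\frac12$. Choose $\psi_0,\psi_1\in C_c^\infty((0,1)^d)$ so that

- $\psi_0=0$ near $[a_0,a_1]$ and $\psi_0=1$ near $a_2$;
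- $\psi_1=0$ near $a_0$ and $\psi_1=1$ near $[a_1,a_2]$.

For $j\ge1$ put $\varepsilon_j=2^{-j}$, $N_j=\lfloor2^{qj}\rfloor$ and $w_j=j^{-2-2/s_0}$. Choose a family $\mathcal Q_j$ of $N_j$ dyadic cubes $Q=x_Q+\varepsilon_jX$ in $X$, and set $\psi_{Q,i}(x)=\psi_i((x-x_Q)/\varepsilon_j)$. Define

$$K(x,x')=\sum_{j\ge1}w_j^2\varepsilon_j^4\sum_{Q\in\mathcal Q_j}\sum_{i=0}^1\psi_{Q,i}(x)\psi_{Q,i}(x').\tag{2.8}$$

The unit ball of $\mathcal H_K$ consists of the sums $\sum c_{Q,i}w_j\varepsilon_j^2\psi_{Q,i}$ with $\sum c_{Q,i}^2\le1$. For $j\ge5$, each pair $\psi_{Q,0},\psi_{Q,1}$ with $Q\in\mathcal Q_j$ gives a bridge of size $\varepsilon_j$ inside $Q$. Denote its measures by $\nu_{Q,i}$.

**Lemma 2.5** *The kernel* (2.8) *belongs to $C^{2,2}$ and satisfies* (1.2)*.*

**Proof** Cubes of one level have disjoint interiors. The derivatives of the $j$-th term, up to order two in each variable, are therefore bounded by $Cw_j^2$. This proves the first claim.

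Given $\eta>0$, round each coefficient of level $j$ towards zero to a multiple of $\delta_j=\eta/(j^2w_j\varepsilon_j^2)$. The function changes uniformly by at most $C\sum_j\delta_jw_j\varepsilon_j^2\le C\eta$.

After division by $\delta_j$, the rounded coefficients of level $j$ form a vector in $\mathbb Z^{2N_j}$. Its squared Euclidean norm, and hence its $\ell^1$ norm, is at most $n_j=\lfloor\delta_j^{-2}\rfloor$. There are at most $\binom{4N_j+n_j}{n_j}$ such vectors, and $n_j=0$ for large $j$. For positive integers $a,b$ and $0<\theta<1$,

$$\log\binom{a+b}b\le a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big)\le C_\theta\,a^{1-\theta}b^\theta.$$

Take $\theta=s_0/2$ and note that $q(1-s_0/2)=2s_0$. Then

$$\log\mathcal N(\mathcal B_1,C\eta)\le C\sum_j\varepsilon_j^{-2s_0}\delta_j^{-s_0}=C\eta^{-s_0}\sum_jj^{-2}.$$

Since $s_0\le s$, and one ball suffices for large $\eta$, (1.2) follows. ∎

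For smooth kernels, bridges come from cubic polynomials.

**Lemma 2.6** *Let $d\ge2$, $K\in C^{4,4}$ and $h\in\mathcal H_K$. Let $V\subset\mathcal H_K$ be rich at $a$. For all small $\varepsilon$ there is a bridge of size $\varepsilon$ with*

$$a_0=a,\qquad a_1=a+\varepsilon e_1,\qquad a_2=a+\varepsilon(e_1+e_2),$$

*such that $f_i\in h+V$, $Jf_i(a)=0$ and $\|f_i\|_K\le C\varepsilon^{-3}$. Here $C$ does not depend on $\varepsilon$.*

**Proof** Translate so that $a=0$. After subtracting a member of $V$ from $h$, we may assume that $Jh(0)=0$.

Choose a linear map $T$ from the polynomials of degree at most three into $V$, such that $TP$ has fourth-order Taylor polynomial $P$. Put $T_\varepsilon P=T(P(\cdot/\varepsilon))$. With $\|P\|$ the Euclidean norm of the coefficients, $\|T_\varepsilon P\|_K\le C\varepsilon^{-3}\|P\|$. For $|x|\le2\varepsilon$, Taylor's theorem gives

$$|T_\varepsilon P(x)-P(x/\varepsilon)|=o(\varepsilon)\|P\|,\qquad\big|\nabla_x[T_\varepsilon P(x)-P(x/\varepsilon)]\big|=o(1)\|P\|.\tag{2.9}$$

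Let $S_0P\in\mathbb R^{2d+2}$ list the values and gradients of $P$ at $0$ and at $e_1+e_2$. This map is onto. Indeed, cubic Hermite interpolation prescribes the data along the line through the two points, and affine functions times the normal coordinates prescribe the remaining derivatives.

Let $S_\varepsilon P$ be the corresponding list for $u\mapsto(T_\varepsilon P)(\varepsilon u)$. By (2.9), $\|S_\varepsilon-S_0\|=o(\varepsilon)$. So $S_\varepsilon$ has a uniformly bounded right inverse for small $\varepsilon$.

Put $H(t)=(3t^2-2t^3)/2$, $P_0(u)=H(u_2)$ and $P_1(u)=H(u_1)$. Both polynomials have $JP=(0,0)$ at $0$ and $JP=(\frac12,0)$ at $e_1+e_2$. Moreover,

$$JP_0=(0,0)\ \text{ on }[0,e_1],\qquad JP_1=(\tfrac12,0)\ \text{ on }[e_1,e_1+e_2].$$

Since $S_0P_0=S_0P_1$, there is $\tilde P_1$ with $\|\tilde P_1-P_1\|=o(\varepsilon)$ and $S_\varepsilon\tilde P_1=S_\varepsilon P_0$. Take $f_0=h+T_\varepsilon P_0$ and $f_1=h+T_\varepsilon\tilde P_1$. Their values and gradients agree at $a_2$ and vanish at $a_0$. By (2.9), $Jf_i(x)=(P_i(x/\varepsilon),0)+o(1)$ uniformly on $I_i\cup\{a_0,a_2\}$. This gives the other two properties of a bridge. ∎

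The last lemma truncates a function and its gradient together.

**Lemma 2.7** *Let $L\ge1$ and $f\in C^3(X)$, and suppose that the third derivative of $f$ in every unit direction is bounded by $L^3$. For every $\eta>0$ there is $g\in C^1(X)$ such that*

$$|Jg(x)-v|\le C\min\{|Jf(x)-v|,L\}+\eta,\qquad x\in X,\ v\in Y,\tag{2.10}$$

*where $C$ depends only on $d$.*

**Proof** First, every $f\in C^1(X)$ satisfies

$$|J(\varphi\circ f)(x)-v|\le C|Jf(x)-v|,\qquad v\in Y.\tag{2.11}$$

This is clear if $|f(x)|\le2$. Otherwise it follows from $|Jf(x)-v|\ge1$ and $|J(\varphi\circ f)|\le|Jf|$.

Put $u=\varphi\circ f$, $(F_0,F)=\pi(Jf)$, $t=\operatorname{dist}(Jf,Y)$ and $w=\min\{t,L\}$. By (2.11), $|Ju-(F_0,F)|\le Ct$. Since $|u-F_0|\le4$, we also have $|u-F_0|\le Cw$. We claim that every polygonal path $\mathcal C$ in $X$ from $x$ to $x'$ satisfies

$$\Big|u(x')-u(x)-\int_{\mathcal C}F\cdot dx\Big|\le C_1\Big(w(x)+w(x')+\int_{\mathcal C}w\,|dx|\Big).\tag{2.12}$$

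The left side equals $|\int_{\mathcal C}(\nabla u-F)\cdot dx|$. Where $t\le L$, the integrand is bounded by $Cw$. The rest of the path is a countable union of maximal arcs on which $t>L$, and so $w=L$.

Consider such an arc, with length $l$ and ends $b,b'$. The term $F$ contributes at most $\sqrt d\,l$. The term $\nabla u$ contributes $|u(b')-u(b)|\le6$. There are three cases.

- The arc contains an end of the path. There are at most two such arcs, and $6\le6(w(x)+w(x'))$.
- We have $l\ge1/L$. Then $6\le6Ll$.
- Neither holds. Then $t=L$ at $b$ and $b'$, so $|\nabla f|\le L+\sqrt d$ at both points. The trapezoid rule on the segment $[b,b']$ gives
$$|u(b')-u(b)|\le|f(b')-f(b)|\le(L+\sqrt d)\,l+L^3l^3/12\le CLl.$$

Summing over the arcs proves (2.12).

Now define

$$G(x')=\inf\Big\{u(x)+C_1w(x)+\int_{\mathcal C}F\cdot dx+C_1\int_{\mathcal C}w\,|dx|\Big\},$$

where the infimum is over all $x\in X$ and all polygonal paths $\mathcal C$ in $X$ from $x$ to $x'$. The constant path and (2.12) show that $|G-u|\le C_1w$. Appending a segment to a path, in either direction, gives

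$$\Big|G(x')-G(x)-\int_{[x,x']}F\cdot dx\Big|\le C_1\int_{[x,x']}w\,|dx|.$$

Thus $G$ is Lipschitz and $|\nabla G-F|\le C_1w$ almost everywhere. It follows that $|JG-\pi(Jf)|\le Cw$ almost everywhere.

Take a probability density $\zeta\in C_c^\infty((0,1)^d)$ and set

$$g(x)=\int G((1-\delta)x+\delta x')\,\zeta(x')\,dx'.$$

This function is smooth on $X$. Since $\pi(Jf)$ and $w$ are uniformly continuous, $|Jg-\pi(Jf)|\le Cw+\eta$ everywhere once $\delta$ is small. Both $w$ and $|\pi(Jf)-v|$ are at most $C\min\{|Jf-v|,L\}$, so (2.10) holds. ∎

The map $f\mapsto g$ can be taken measurable. It suffices to use paths whose vertices, except the last, are rational, and to choose $\delta$ in terms of $\eta$ and $\|f\|_{C^2}$.

**Proof of (1.10)** Projection onto $Y$ does not increase the distance to $\vec f_\rho(x)$, and leaves it bounded by $2\sqrt{d+1}$. Use (2.2) where $\ell_z\le1$, and the first bound in (2.3) elsewhere. ∎

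**Proof of (1.5)** Use the kernel (2.8). For a level $j$ to be chosen, write $\varepsilon,N,w$ for $\varepsilon_j,N_j,w_j$, and let $\omega\in\{0,1\}^{\mathcal Q_j}$.

*Case 1: $\beta<(1-p)^2$.* Let $j$ be the largest integer with

$$w_j^{-2\beta}\,2^{j(q+2+2\beta)}\le m^{1-\beta}.\tag{2.13}$$

For large $m$ we have $5\le j\le C\log m$. Put

$$f_\omega=\sum_Q\psi_{Q,\omega_Q},\qquad t=\frac N{2m\varepsilon^2},\qquad R^2=Nw^{-2}\varepsilon^{-4}.$$

Then $\|f_\omega\|_K\le R$, and (2.13) gives $t^{1-\beta}R^{2\beta}\le1$. In particular $t\le1$. Let $\rho_\omega$ have marginal

$$(1-t)\delta_0+\frac tN\sum_Q\nu_{Q,\omega_Q}$$

and outputs $y=Jf_\omega(x)$. Since $Jf_\omega(0)=0$, we have $\|Jf_\omega\|_{\rho_\omega}^2\le t$. By (2.7), $\rho_\omega\in\mathcal P_\beta$.

Changing one coordinate of $\omega$ changes $\rho_\omega$ by at most $t\varepsilon^2/N=1/(2m)$ in total variation. Given $g$ and $Q$, take the first index $i$ for which the integral in Lemma 2.3 is at least $2^{-10}$, and put $\hat\omega_Q=1-i$. Lemma 2.4 then applies with $\Delta=2^{-10}t$. The maximality of $j$ gives

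$$t\ge\frac{c\,2^{j(q+2)}}m\ge c\,m^{-\frac{(q+4)\beta}{q+2+2\beta}}(\log m)^{-C}.$$

Since $p=q/(q+2)$, the exponent is $\frac{(2-p)\beta}{1+(1-p)\beta}=\alpha$.

*Case 2: $\beta\ge(1-p)^2$.* Here the usual construction with noisy outputs suffices. Let $j$ be the largest integer with

$$w_j^{-2\beta}\,2^{j(q+(q+2)\beta)}\le m.\tag{2.14}$$

In particular $N\le m$. Choose $b\in(0,1)^d$ with $\nabla\psi_0(b)\ne0$, and let the marginal be uniform on the points $b_Q=x_Q+\varepsilon b$. Put

$$f_\omega=\kappa\varepsilon\sum_Q\omega_Q\psi_{Q,0},\qquad\kappa=c_1\sqrt{N/m},$$

with a small constant $c_1$. Then $Jf_\omega(b_Q)=\omega_Qv$ for a vector $v$ with $c\kappa\le|v|\le C\kappa\le\frac12\sqrt{N/m}$. Given $x$, let the coordinates of $y$ be independent signs with mean vector $Jf_\omega(x)$.

We have $\|Jf_\omega\|_{\rho_\omega}^2\le N/m$ and $\|f_\omega\|_K^2\le(N/m)Nw^{-2}\varepsilon^{-2}$. So (2.7) and (2.14) give $\rho_\omega\in\mathcal P_\beta$.

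A sign of mean $\theta$ has Kullback–Leibler divergence at most $\theta^2$ from a fair sign. The sample law with $\omega_Q=1$ therefore has divergence at most $m|v|^2/N\le1/4$ from its neighbour with $\omega_Q=0$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Choose $\hat\omega_Q$ so that $\hat\omega_Qv$ is nearest to $Jg(b_Q)$. Lemma 2.4 applies with

$$\Delta=|v|^2/4\ge cN/m\ge c\,m^{-\beta/(\beta+p)}(\log m)^{-C}.\qquad∎$$

**Proof of (1.6)** The map $x\mapsto\Phi_x$ is $C^1$, and the inverse operator in the definition of $\ell_z$ has norm at most $1/(m\lambda)$. Hence $\ell_z\in C^1(X)$, and Cauchy's inequality gives

$$|\nabla\ell_z|\le C\sqrt{\ell_z/(m\lambda)}.$$

Differentiate (1.3) and use (2.11). Since $\chi'$ vanishes outside $(1,2)$ and $|\varphi|\le3$,

$$|Jg_{z,\lambda}-\vec f_\rho|^2\le C|Jf_{z,\lambda}-\vec f_\rho|^2\,\mathbf 1_{\ell_z\le2}+C\Big(1+\frac1{m\lambda}\Big)\mathbf 1_{\ell_z>1}.$$

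Let $\lambda\le1$. Apply Lemma 2.1, (2.2) and (2.4), treating $m\lambda\ge1$ and $m\lambda<1$ separately. This yields

$$\mathbb E\|Jg_{z,\lambda}-\vec f_\rho\|_\rho^2\le C\Big(\lambda^\beta+\frac{\lambda^{-p}}m+\frac{(m\lambda)^{-1/(1-p)}}m\Big).$$

Take $\lambda=m^{-\alpha/\beta}$, so that the first term is $m^{-\alpha}$. The second is at most $m^{-\alpha}$ because $\alpha\le\beta/(\beta+p)$. The third is at most $m^{-\alpha}$ because $\alpha\le(2-p)\beta/(1+(1-p)\beta)$. ∎

**Proof of (1.7)** Apply Lemma 2.6 with $h=0$ and $V=\mathcal H_K$. Put

$$\varepsilon^{2+4\beta}=C_2m^{\beta-1},\qquad t=\frac1{2m\varepsilon^2},\qquad\rho_i=(1-t)\delta_{(a,0)}+t\tilde\nu_i.$$

Then $t=cm^{-\gamma}$, and $t\le1$ for large $m$. If $C_2$ is large, $t^{1-\beta}\|f_i\|_K^{2\beta}\le1$, so $\rho_i\in\mathcal P_\beta$ by (2.7). The two distributions are within total variation distance $t\varepsilon^2=1/(2m)$. Lemmas 2.3 and 2.4, with $N=1$ and $\Delta=2^{-10}t$, give the result. ∎

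**Proof of (1.8)** Take $\lambda=m^{-\gamma/\beta}$. Let $g_z$ be obtained from $f_{z,\lambda}$ by Lemma 2.7, with $L=(1+C\|f_{z,\lambda}\|_K)^{1/3}$ and $\eta=1/m$. In (2.10), use the first entry of the minimum where $\ell_z\le1$ and the second elsewhere. By (2.2), (2.3) and Hölder's inequality,

$$\mathbb E\|Jg_z-\vec f_\rho\|_\rho^2\le C\Big(r+\frac{\Gamma(\lambda)}m\Big[1+\Big(\frac r\lambda\Big)^{1/3}\Big]+\frac1{m^2}\Big).$$

Here $r\le(1+\Gamma(\lambda))\lambda^\beta$, and $\lambda^\beta=\lambda^{(\beta-1)/3}/m=m^{-\gamma}$. This proves (1.8). ∎

**Proof of Theorem 1.2(iii)** For $K(x,x')=\exp(-|x-x'|^2/(2b^2))$, the functions

$$\phi_k(x)=e^{-|x|^2/(2b^2)}\frac{x^k}{b^{|k|}\sqrt{k!}},\qquad k\in\mathbb N_0^d,$$

form an orthonormal basis of $\mathcal H_K$. Thus $\mathcal H_K$ contains $\phi_0P$ for every polynomial $P$, and is rich at every interior point.

The sum $\sum_ke^{|k|}|J\phi_k(x)|^2$ is bounded on $X$. So the eigenvalues of any $T_\nu$ after the first $n^d$ sum to at most $Ce^{-n}$. Hence $\Gamma(\lambda)\le n^d+Ce^{-n}/\lambda$, and $n=\lceil\log(2/\lambda)\rceil$ gives the stated bound.

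To prove (1.9), fix a learner. We construct distributions $\rho^{(n)}$ and functions $h_n\in\mathcal H_K$ with $y=Jh_n(x)$ under $\rho^{(n)}$. The support $Z_n$ of the marginal will be a finite union of points and segments. Start with $\rho^{(0)}=\delta_{(0,0)}$, $h_0=0$ and $m_0=t_0=\lambda_0=1$.

At stage $n$, choose a nonzero product $\Pi$ of affine functions that vanishes on $Z_{n-1}$. Choose an interior point $a$ with $\Pi(a)\ne0$. The space $V=\{\phi_0\Pi^2P:P\text{ a polynomial}\}$ is rich at $a$, and $Jf=0$ on $Z_{n-1}$ for all $f\in V$.

For small $\varepsilon$, Lemma 2.6 gives a bridge disjoint from $Z_{n-1}$, with $f_i\in h_{n-1}+V$ and $\|f_i\|_K\le R_n:=C_n\varepsilon^{-3}$. Define

$$B_n=\sup_{x\in X,\,y\in Y}|Jh_{n-1}(x)-y|^2,\qquad\lambda_n=(2R_n^2)^{-\frac1{1-\beta}},\qquad t_n=\frac{\lambda_n^\beta}{4B_n},\qquad m_n=\Big\lfloor\frac1{2t_n\varepsilon^2}\Big\rfloor.$$

As $\varepsilon\to0$, we have $m_n\to\infty$, and $t_nm_n^\gamma$ tends to a positive limit. Fix $\varepsilon$ so small that

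$$m_n>m_{n-1},\qquad\lambda_n\le\frac{\lambda_{n-1}}2,\qquad t_n\le\min\Big\{\frac{t_{n-1}}2,\frac1{100m_{n-1}}\Big\},\qquad2^{-14}t_n\ge\frac{m_n^{-\gamma}}{\log m_n}.$$

Apply Lemmas 2.3 and 2.4 to the two distributions $(1-t_n)\rho^{(n-1)}+t_n\tilde\nu_i$. Under one of them, the learner's squared error at sample size $m_n$ is at least $2^{-13}t_n$ with probability at least $1/8$. Call that distribution $\rho^{(n)}$, and let $h_n$ be the corresponding $f_i$.

The $\rho^{(n)}$ converge in total variation to a distribution $\rho$. For each $n$,

$$\rho=(1-\tau_n)\rho^{(n)}+\tau_n\rho_n',\qquad\tau_n\le2t_{n+1}\le\frac1{50m_n},$$

where the marginal of $\rho_n'$ gives no mass to $Z_n$. Thus the squared error of any function under $\rho$ is at least half its squared error under $\rho^{(n)}$. The laws of samples of size $m_n$ differ by at most $1/50$. Since $\frac18-\frac1{50}>\frac1{10}$, (1.9) holds at every $m_n$ with $n\ge1$.

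It remains to check that $\rho\in\mathcal P_\beta$. We have $\|Jh_n-\vec f_\rho\|_\rho^2\le B_{n+1}\tau_n\le\lambda_{n+1}^\beta/2$. For $n\ge1$ and $\lambda_{n+1}\le\lambda\le\lambda_n$, it follows that

$$D(\rho,\lambda)\le\tfrac12\lambda_{n+1}^\beta+\tfrac12\lambda\,\lambda_n^{\beta-1}\le\lambda^\beta.$$

For $\lambda\ge\lambda_1$, use $h_0=0$. ∎
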